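# A Converse to the Reduction Theorem for Uniform, Locally Connected Plausibility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product updates have reduction axioms. We prove a converse for uniform, locally connected epistemic plausibility models with finitely many agents. Our updates make boundedly many labelled copies of each state, preserve atomic facts, and consult finitely many proposition letters; otherwise they are arbitrary. Such an update creates no ties and reduces to the language of knowledge and safe belief iff it is an action-priority update, where an agent may also take over another agent's information or learn the actual state. If it reduces to this language but creates ties, it differs from such an update only in the front level of each priority block. It reduces to the language of knowledge and conditional belief iff it is a product update of an explicit threshold form. These results hold over all such models and over the finite ones.

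## 1 Introduction

Dynamic epistemic logics are usually built in three steps. One chooses a static language, defines an operation on its models, and finds reduction axioms, which translate statements about the new model into statements about the old one. This works for the action models of Baltag, Moss and Solecki [1], for van Benthem's upgrades [5], and for the action-priority update of Baltag and Smets [2]. Demey [11, Section 5] uses such axioms to show that bisimilar plausibility models remain equivalent after public announcements and radical upgrades.

However, these results concern operations that are given in advance, and do not tell us how far the method reaches. An arbitrary operation might join the information cells of several agents, consult distant parts of the model, or shuffle a plausibility order in complicated ways. Which of these operations have reduction axioms?

In this paper we show that the existence of reduction axioms already forces an operation to be a form of product update. Section 2 introduces models and a general notion of update. Section 3 defines the relevant products and states the two main theorems. For conditional belief, we characterize the reducible updates exactly. For safe belief, we characterize those that create no ties, and obtain a normal form for the others. Section 4 reduces the problem to a single information cell, and Section 5 solves it there. In Section 6 we derive characterizations of the Baltag-Smets update and of action models for knowledge alone, and show that our normal forms fail for the language with a strict plausibility modality.

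The closest earlier result is van Benthem's safety theorem [4], recently transferred to finite models in [6]. It describes the first-order operations on binary relations that respect bisimulation, and we borrow from its proof the idea of probing a relation with a fresh proposition letter. The representation theorems of [7, 8] recognize the histories generated by product and priority update, and Chandler and Booth [9] characterize three revision operators by social choice principles. These works start from structural conditions on the new relations, whereas we derive the structure from reducibility. Belardinelli and Zhang [3, Theorem 3.2] show that action-priority update cannot simulate a contraction which makes two states equally plausible. Our results identify the other respects in which a reducible update can depart from that rule.

We work throughout with finitely many agents and with the uniform, locally connected models of [11, Section 5]. Updates have finitely many events, which the language can name. They consult finitely many proposition letters and do not change atomic facts.

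## 2 Models and updates

Fix a finite non-empty set $G$ of agents and a countably infinite set $Prop$ of letters.

**Definition 1.** A *model* is a structure $\mathbb M=\langle W,\{\sim_i\}_{i\in G},\{\le_i\}_{i\in G},V\rangle$. Here $V$ is a valuation, and each $\sim_i$ is an equivalence relation on $W$, whose classes $[x]_i$ are the *$i$-cells*. The relation ${\le_i}\subseteq{\sim_i}$ is a well-founded total pre-order on each $i$-cell.

These are the uniform, locally connected models of [11], with each order restricted to the cell on which it is used. We read $x\le_i y$ as "$x$ is at least as plausible as $y$", and call minimal elements *best*. We write $<_i$ for the strict part of $\le_i$ and $\cong_i$ for its symmetric part. States related by $\cong_i$ are *tied*, and the $\cong_i$-classes are *levels*.

**Definition 2.** We use the following operators.

- $\mathbb M,x\models\hat K_i\varphi$ iff $\varphi$ holds at some $y\sim_i x$.
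- $\mathbb M,x\models\Diamond_i\varphi$ iff $\varphi$ holds at some $y\le_i x$.
- $\mathbb M,x\models\alpha\preceq_i\beta$ iff some $\alpha$-state in $[x]_i$ is at least as plausible as every $\beta$-state in $[x]_i$.

The language $\mathcal L^s$ adds $\hat K_i$ and $\Diamond_i$ to propositional logic. The language $\mathcal L^c$ adds $\preceq_i$, and defines $\hat K_i\alpha$ as $\alpha\preceq_i\alpha$.

Knowledge $K_i$ and safe belief $B_i^+$ are the duals of $\hat K_i$ and $\Diamond_i$, so $\mathcal L^s$ is $\mathcal L(K,B^+)$. Conditional belief $B_i^\alpha\beta$ is equivalent to $\neg((\alpha\wedge\neg\beta)\preceq_i\alpha)$, and $\alpha\preceq_i\beta$ to $\neg B_i^{\alpha\vee\beta}\neg\alpha$, so $\mathcal L^c$ is $\mathcal L(K,B^c)$. Every $\mathcal L^c$-formula has an $\mathcal L^s$-equivalent [11, Theorem 27].

The *distance* between two states is the least number of $\sim$-steps joining them. Both languages are *local*: the truth at $x$ of a formula of modal depth $n$ depends only on the submodel of states within distance $n$ of $x$. Over a finite set of letters, the *$n$-type* of a state is the set of formulas of depth at most $n$ true there. There are finitely many $n$-types, and we identify each with a formula of depth at most $n$ that defines it.

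Let $\mathcal K$ be either the class of all models or the class of finite models.

**Definition 3.** An *update* $U$ on $\mathcal K$ has a finite set $E$ of *events* and a finite set $P\subseteq Prop$. It assigns to each $\mathbb M\in\mathcal K$ a possibly empty model $U(\mathbb M)$ such that:

- the states of $U(\mathbb M)$ are pairs $(x,e)\in W\times E$, and $(x,e)$ has the valuation of $x$;
- models that differ only on letters outside $P$ receive the same pairs and the same relations.

We say that $(x,e)$ *lies over* $x$, and that it *exists* if it belongs to $U(\mathbb M)$. The cells and relations of $U(\mathbb M)$ are called *new*, and the relations are written $\sim_i'$ and $\le_i'$. In formulas evaluated in $U(\mathbb M)$, each event $e$ may be used as an atom, true at exactly the pairs $(x,e)$.

**Definition 4.** $U$ is *$\mathcal L$-reducible* iff for each $e\in E$ and each $\mathcal L$-formula $\psi$, possibly with event atoms, there is an $\mathcal L$-formula $\psi^e$ without event atoms such that for all $\mathbb M\in\mathcal K$ and all states $x$,
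$$\mathbb M,x\models\psi^e\quad\Longleftrightarrow\quad (x,e)\text{ exists and }U(\mathbb M),(x,e)\models\psi .$$

This is what the usual reduction axioms provide. For one-event updates, such as public announcement and radical upgrade, event atoms play no role.

## 3 Product updates

It is convenient to have a virtual agent $0\notin G$, whose cells are the singletons.

**Definition 5.** An *action model* $\mathbb A$ over $\mathcal L$ is a finite set of actions with the following data.

- Each action $a$ has an event $\varepsilon(a)$ and a precondition $pre(a)\in\mathcal L$. Distinct actions with the same event have incompatible preconditions.
- For each $i\in G$, the actions are partitioned into *$i$-classes*. Each $i$-class has a *source* in $G\cup\{0\}$.

The states of $\mathbb M\otimes\mathbb A$ are the pairs $(x,a)$ with $\mathbb M,x\models pre(a)$. We identify $(x,a)$ with $(x,\varepsilon(a))$ and give it the valuation of $x$. For each $i$-class $\Gamma$ and each cell $C$ of its source, the states in $C\times\Gamma$, if there are any, form an $i$-cell.

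In the usual definition [1], every $i$-class has source $i$. Another source $j\in G$ lets agent $i$ replace her information by that of $j$, and source $0$ tells her the actual state. We now give two ways of ordering the cells of the product.

**Definition 6.** A *priority model* is an action model with a *rank* $r_i(a)\in\mathbb N$ for each agent and action. In an $i$-cell with source $j$,
$$(x,a)\le_i'(y,b)\quad\text{iff}\quad r_i(a)<r_i(b),\ \text{ or }\ r_i(a)=r_i(b)\text{ and }x\le_j y .$$
The pairs of a given rank in a given cell form a *block*.

Apart from the sources, this is the action-priority rule of [2]. For conditional belief we need a rule that refers to the position of the best $\varphi$-states, as in Rott's bounded revision [12]. A *threshold* is a condition on a state $x$ in a $j$-cell, of the form "$x\le_j y$ for all $\varphi$-states $y$ of the cell" or "$x<_j y$ for all $\varphi$-states $y$ of the cell", with $\varphi\in\mathcal L^c$. With $\varphi=\bot$ a threshold admits every state, and the strict form with $\varphi=\top$ admits none.

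**Definition 7.** A *threshold model* is an action model over $\mathcal L^c$ in which each $i$-class $\Gamma$, say with source $j$, has a *schedule*. This is a finite sequence of *stages*, each declared *flat* or *ordered*. Stage $n$ assigns to every $a\in\Gamma$ a threshold and a number $t_n(a)$. The thresholds of the last stage admit every state.

The stage of $(x,a)$ is the first stage whose threshold for $a$ admits $x$. Within a cell, earlier stages are strictly more plausible than later ones. The pairs of a flat stage are tied. The pairs of an ordered stage $n$ are compared by $\le_j$, with ties broken by $t_n$.

For example, conservative upgrade with $p$ [5] has a flat stage that admits the best $p$-states, followed by an ordered stage for the remaining states.

**Fact 8.** Product with a priority model over $\mathcal L^s$ is $\mathcal L^s$-reducible. Product with a threshold model is $\mathcal L^c$-reducible.

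*Proof.* We define reductions $\psi^a$ for actions, and put $\psi^e=\bigvee_{\varepsilon(a)=e}\psi^a$. Atoms and Boolean connectives are routine. Let $\Gamma$ be the $i$-class of $a$, with source $j$, and let $b$ range over $\Gamma$. For priority models, take
$$(\hat K_i\psi)^a=pre(a)\wedge\hat K_j\bigvee_b\psi^b,$$
$$(\Diamond_i\psi)^a=pre(a)\wedge\Big(\hat K_j\bigvee_{r_i(b)<r_i(a)}\psi^b\ \vee\ \Diamond_j\bigvee_{r_i(b)=r_i(a)}\psi^b\Big).$$

For threshold models, $x\le_j y$ implies $(x,b)\le_i'(y,b)$, because thresholds are downward closed. So to evaluate $\alpha\preceq_i\beta$, it suffices to compare pairs $(x,b)$ in which $x$ is a best $\alpha^b$-state or a best $\beta^b$-state of the $j$-cell. The existence, stages and order of these pairs are determined by the $\preceq_j$-comparisons among the formulas $\alpha^b,\beta^b$ and those in the thresholds. A Boolean combination of these comparisons, conjoined with $pre(a)$, gives the reduction.

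For $j=0$, read $\hat K_0\alpha$, $\Diamond_0\alpha$ and $\alpha\preceq_0\beta$ as $\alpha$. □

We say that $U$ *creates no ties* iff $(x,e)\cong_i'(y,f)$ always implies that $x\cong_k y$ for some $k\in G$. Our main results are the following converses of Fact 8. They hold for either choice of $\mathcal K$.

**Theorem 9.** Let $U$ be an update on $\mathcal K$.

1. If $U$ is $\mathcal L^s$-reducible, then there is a priority model $\mathbb A$ over $\mathcal L^s$ with the following property. Each $U(\mathbb M)$ arises from $\mathbb M\otimes\mathbb A$ by choosing a subset of every block and making it a single level at the front of that block.
2. $U$ is the product with a priority model over $\mathcal L^s$ iff $U$ is $\mathcal L^s$-reducible and creates no ties.

**Theorem 10.** An update on $\mathcal K$ is $\mathcal L^c$-reducible iff it is the product with a threshold model.

Products with priority models clearly create no ties. Given Fact 8, it remains to construct the action models.

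## 4 From many agents to one

Fix $\mathcal L\in\{\mathcal L^s,\mathcal L^c\}$ and an $\mathcal L$-reducible update $U$. Unless stated otherwise, types are taken over $P$.

### 4.1 Schemata

Choose letters $q_f,r_f\notin P$ for $f\in E$. We call them *markers*, and a valuation of them a *marking*. Put $q=\bigvee_f(f\wedge q_f)$ and $r=\bigvee_f(f\wedge r_f)$. Markings do not affect the new relations, and by choosing a marking we can make $q$ and $r$ denote any two sets of pairs.

The *schemata* of $U$ are the formulas $\top^e$ and $(\hat K_iq)^e$, together with $(\Diamond_iq)^e$ if $\mathcal L=\mathcal L^s$, or $(q\preceq_i r)^e$ if $\mathcal L=\mathcal L^c$. We may assume that they contain only markers and letters of $P$, since other letters can be replaced by $\bot$. Let $d\ge1$ bound their depth.

A map $h:\mathbb N\to\mathbb M$ is an *$\mathcal L$-map* iff, whenever a marking of $\mathbb M$ is pulled back along $h$, the states $u$ and $h(u)$ satisfy the same formulas over $P$ and the markers. This holds, for example, if $h$ respects $P$ and maps each cell onto a cell of the same agent, preserving and reflecting the order. We write $h(u,e)=(h(u),e)$.

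**Fact 11.**

1. $U$ commutes with isomorphisms.
2. Pairs in a common new cell lie over states at distance at most $d$.
3. Let $h$ be an $\mathcal L$-map. Then a pair $\xi$ exists iff $h(\xi)$ does, and $h$ maps the new $i$-cell $X$ of $\xi$ onto that of $h(\xi)$. If members of $X$ with equal images are always tied, then $h$ preserves and reflects the order of $X$.
4. If $\mathcal L=\mathcal L^s$ and $h$ is an $\mathcal L^s$-map, then $h(\xi)\ge_i'\zeta$ iff $\xi\ge_i'\eta$ for some $\eta$ with $h(\eta)=\zeta$.

*Proof.* When $q$ and $r$ denote singletons, the schemata define the new relations. This gives 1. If $(x,e)\sim_i'(y,f)$, then marking $y$ with $q_f$ changes $(\hat K_iq)^e$ at $x$ from false to true, so 2 follows from locality. For 3 and 4, pull back singleton markings along $h$. In the case of $\mathcal L^c$, this shows that members of $h[X]$ compare as their best preimages in $X$ do. □

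A model is *image-finite* iff its cells are finite.

**Lemma 12.** If $\mathcal K$ is the class of finite models, then $U$ extends to an $\mathcal L$-reducible update on image-finite models. If $U$ creates no ties, neither does the extension.

*Proof.* Let $\mathbb N$ be image-finite, and define $U(\mathbb N)$ by the schemata with singleton markings. Every ball of finite radius in $\mathbb N$ is a finite model. By locality and Fact 11.2, the new relations only join pairs over states at distance at most $d$. Moreover, over any fixed ball, $U(\mathbb N)$ coincides with $U(\mathbb B)$ for every sufficiently large ball $\mathbb B$. Hence $U(\mathbb N)$ is a model, and each of its ordered cells is a cell of some $U(\mathbb B)$. This gives the claim about ties. The reductions remain correct, because both $\psi$ at $(x,e)$ and $\psi^e$ at $x$ can be evaluated using a sufficiently large ball. □

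From now on, $U$ is defined on all models or on all image-finite models. In the latter case, all cells and chains below are finite.

### 4.2 Tree-like models

Consider the graph whose vertices are the states and cells of a model, with each state joined to its cells. Cells of different agents count as different vertices. The model is *tree-like* iff this graph is a tree. In a tree-like model, two distinct states share at most one cell, and any set of states at pairwise distance one lies in a single cell.

Deleting the edge between a state $p$ and its $k$-cell splits the tree in two. The part containing $p$ is the *$k$-branch* with root $p$, and the other part is the *$k$-side* of $p$. Thus the $k$-branch consists of $p$ and its $l$-sides for $l\ne k$. We can *replace* the $k$-side of $p$ by a copy of the $k$-side of a state $p^*$ of any tree-like model, letting $p$ take the position of $p^*$ in its $k$-cell.

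**Fact 13.** If $p$ and $p^*$ have the same $n$-type, then every state keeps its $n$-type under this replacement. The same holds for simultaneous replacements of disjoint sides at states that are retained.

*Proof.* Label each state by its former $n$-type. Every cell of the resulting model is, with its order and labels, a copy of a former cell. The claim follows by induction on formulas. □

A *chain* is a non-empty set with a well-founded total pre-order and a colouring by a given finite set of colours. A *chain formula* is a formula of the one-agent version of $\mathcal L$, with colours as letters. Suppose that each colour $t$ has been assigned a $k$-branch $R_t$, possibly marked. Then $\mathbb N(C)$ denotes the tree-like model in which the chain $C$ is a $k$-cell and each member of colour $t$ is the root of a copy of $R_t$. The next lemma is a simple instance of the Feferman-Vaught composition method.

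**Lemma 14.** For each formula $\varphi$ and each state $z$ of $R_t$, there is a chain formula $\varphi_z$ of no greater depth with the following property. For all chains $C$ and all $x\in C$ of colour $t$, $\varphi$ holds in $\mathbb N(C)$ at the copy of $z$ attached to $x$ iff $C,x\models\varphi_z$.

*Proof.* We use induction on $\varphi$; atoms and Boolean connectives are immediate. For an operator of agent $k$ at the root, keep the operator and replace each argument $\psi$ by $\bigvee_s(s\wedge\psi_{\mathrm{root}(R_s)})$. In every other case, the relevant cell lies inside the branch. The truth of $\varphi$ is then determined by the truth values at $x$ of chain formulas of smaller depth. Up to equivalence there are only finitely many of these, so a Boolean combination of them will do. □

We also use an unravelling with repeated states, as is customary for multi-agent S5 (cf. [10]). Given a state $x$ of $\mathbb M$, we build a tree-like model $\mathbb T$ and a map $h:\mathbb T\to\mathbb M$. Start with one state, mapped to $x$. Whenever a state $u$ has no $k$-cell yet, attach a fresh copy of $[h(u)]_k\times\{0,1,2\}$, identifying $u$ with $(h(u),0)$. The order, the valuation and $h$ are given by the first coordinate. Then $h$ is an $\mathcal L$-map.

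Distinct members of a $k$-cell with the same image are *twins*. Every cell of $\mathbb T$ maps three-to-one onto a cell of $\mathbb M$. So the $k$-branches of twins are isomorphic, by matching states outwards from the roots. Exchanging these branches is an automorphism of $\mathbb T$.

**Lemma 15.** For every model $\mathbb M$, each cell of $U(\mathbb M)$ lies over a single cell of $\mathbb M$.

*Proof.* By Fact 11.3, it suffices to prove this for $\mathbb T$. By Fact 11.2, there is a largest distance $m$ between states $u,v$ such that $(u,e)\sim_i'(v,f)$ for some $e,f$. Suppose that $m\ge2$. Let $z$ be the state just before $v$ on the shortest path from $u$ to $v$. In the cell shared by $z$ and $v$, choose a twin $z^*\neq v$ of $z$.

Exchanging the branches of $z$ and $z^*$ fixes $v$ and sends $u$ to some $u^*$. By Fact 11.1,
$$(u^*,e)\sim_i'(v,f)\sim_i'(u,e).$$
But $u$ and $u^*$ are at distance $2m-1>m$; contradiction. Hence $m\le1$, and the claim follows because $\mathbb T$ is tree-like. □

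### 4.3 Removing the surroundings of a cell

The new relations over a cell might still depend on its surroundings in a way that the language cannot describe, since marking a state lets the schemata inspect its position in other agents' cells. We now rule this out. The idea is to hide the marked states among marked copies, which Lemma 15 prevents from affecting the result.

**Lemma 16.** Let $D=d^2$. Suppose that two tree-like models share an ordered $j$-cell $C$, each member of which has the same $D$-type in both. Then for distinct $u,v\in C$, their updates agree on whether $(u,e)\sim_i'(v,f)$, and on whether $(u,e)\ge_i'(v,f)$.

*Proof.* Fix $u,v,e,f,i$, and call these two truth values the *outcome*.

We first make the cells finite. Consider $D$-types over $P$ and two extra letters naming $u$ and $v$. In $C$, keep $u$ and $v$, and for each of the two models a best member of each such type. Proceeding outwards, keep in each cell the member through which it was reached and a best member of each type. Discard everything else. All our operators can be evaluated using best witnesses, so by induction the remaining states keep their types. In particular, the outcomes do not change.

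Call a side *outward* iff it does not contain the cell $C$, and put $D_n=d(d-n)$ for $0\le n\le d$.

**Claim.** Consider tree-like models with finite cells. If $p$ is at distance $n$ from $C$, then replacing an outward $k$-side of $p$ by the $k$-side of a state of the same $D_n$-type preserves the outcome.

Finitely many replacements with $n=0$ turn our first model into the second. So the lemma follows from the claim and Fact 13.

We prove the claim by downward induction on $n$. For $n=d$, nothing changes within distance $d$ of $u$, and locality applies. Let $n<d$. Write $\mathbb N_1,\mathbb N_2$ for the models before and after the replacement, and $A_1,A_2$ for the $k$-cells of $p$ in them. Colour these cells by $D_{n+1}$-types. Since $D_n=D_{n+1}+d$, the pointed chains $(A_1,p)$ and $(A_2,p)$ satisfy the same chain formulas of depth at most $d$. In particular, they have the same colours.

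For each of these colours $t$, let $R_t$ be the $k$-branch in $\mathbb N_1$ of some member of $A_1$ of colour $t$. For the colour of $p$, choose the $k$-branch of $p$ itself, which contains $C$. Now replace, in both models, the $k$-branch of every member $z\ne p$ of the cell by a copy of the chosen branch of its colour. This takes finitely many replacements of outward sides at distance $n+1$. By Fact 13 and the induction hypothesis, it preserves both outcomes. The resulting models are $\mathbb N(A_1)$ and $\mathbb N(A_2)$.

Mark $v$ and all its copies with $q_f$. Members of equal colour then carry identical marked branches. By Lemma 14, $(\hat K_iq)^e$ has the same truth value at $u$ in both models. Every copy of $v$ other than $v$ itself is at distance
$$\mathrm{dist}(u,p)+1+\mathrm{dist}(p,v)\ \ge\ 2$$
from $u$. By Lemma 15, no pair over such a copy is in the new cell of $(u,e)$. Hence the two models agree on whether $(u,e)\sim_i'(v,f)$.

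If this relation fails, so does $(u,e)\ge_i'(v,f)$. If it holds, then in both models the new cell lies over $C$, by Lemma 15, so marks outside $C$ do not affect the schemata for $e$ and $i$ at $u$. In the case of $\mathcal L^c$, also mark $u$ and all its copies with $r_e$. Lemma 14, applied to $(\Diamond_iq)^e$ or $(q\preceq_i r)^e$, now shows that the models agree on $(u,e)\ge_i'(v,f)$. □

**Definition 17.** A *chain update* $\Lambda$ assigns to every chain $C$ a one-agent model $\Lambda(C)$ on a subset of $C\times E$, subject to two conditions.

- $\Lambda$ has schemata as in Section 4.1, which are chain formulas with markers.
- $\Lambda$ is *tame*: if $x\cong y$ have the same colour and $(x,e)$ exists, then $(y,e)$ exists and $(x,e)\cong'(y,e)$.

Facts 11.3 and 11.4 apply to chain updates, since their proofs use only the schemata.

**Theorem 18.** There are chain updates $\Lambda_{ij}$ ($i,j\in G$), with $D$-types as colours, such that the following holds for every model $\mathbb M$ and agent $i$.

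1. A pair $(x,e)$ belongs to $\Lambda_{ij}([x]_j)$ for at most one $j$. If it does, its ordered cell there is its $i$-cell in $U(\mathbb M)$.
2. Every other $i$-cell of $U(\mathbb M)$ lies over a single state.
3. If $U$ creates no ties, then tied pairs of $\Lambda_{ij}([x]_j)$ lie over $\cong_j$-related states.

*Proof.* For each $D$-type $t$, choose a $j$-branch $R_t$ rooted at a state of type $t$ in some unravelling. Given a chain $C$, put $C^*=C\times\{0,1,2\}$, ordered and coloured by the first coordinate, and consider $U(\mathbb N(C^*))$. Members of $C^*$ with the same first coordinate are again called twins. Call a new $i$-cell *anchored* iff it has members over two distinct states of $C^*$. By Lemma 15, it then lies over $C^*$.

An anchored cell $X$ is closed under passing to twins. Indeed, let $(u,e)\in X$, and choose $(v,f)\in X$ with $v\ne u$. Exchanging $u$ with a twin $u'\ne v$ shows that $(u',e)\in X$. Exchanging $u'$ with the remaining twin $u''$ then shows that $(u'',e)\in X$. These three pairs are tied, since they are comparable and any two are exchanged by an automorphism.

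Let $\Lambda_{ij}(C)$ consist of the anchored cells, with such triples identified. It is tame: if $x\cong y$ have the same colour, exchanging the branches of $(x,1)$ and $(y,1)$ turns $((x,0),e)\cong_i'((x,1),e)$ into $((x,0),e)\cong_i'((y,1),e)$.

To obtain schemata, note that $(x,e)\in\Lambda_{ij}(C)$ iff $(\hat K_iq)^e$ holds at $(x,0)$ when $q_e$ denotes $C\times\{1\}$ and the other markers are empty. For such pairs, the remaining schemata are those of $U$, with markings pulled back from $C$. Lemma 14, with the marks of roots included in the colours, turns these conditions into chain formulas on $C^*$. A formula $\varphi$ at $(x,m)$ in turn becomes a formula $\varphi_m$ at $x$, by replacing each argument $\psi$ of an operator with $\psi_0\vee\psi_1\vee\psi_2$. Thus $\Lambda_{ij}$ is a chain update.

Now unravel $\mathbb M$ from $x$, with initial state $u$. For each $j$, the $j$-cell of $u$ is $[x]_j^*$. By Fact 13 and Lemma 16, $U(\mathbb T)$ and $U(\mathbb N([x]_j^*))$ agree on pairs over distinct states of this cell. The argument about twins also applies in $\mathbb T$, so we can always move one of two pairs to a twin. Hence these two models have the same anchored cells, with the same orders.

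Therefore $(x,e)\in\Lambda_{ij}([x]_j)$ iff the new cell of $(u,e)$ is anchored at the $j$-cell of $u$. By Lemma 15, this happens for at most one $j$. If $(u,e)$ exists and it happens for none, the new cell lies over $u$ alone. Projecting to $\mathbb M$ by Fact 11.3 gives 1 and 2.

For 3, lift the two tied pairs to tied pairs over distinct states of the $j$-cell of $u$. These states are tied for some agent, who must be $j$ because $\mathbb T$ is tree-like. □

## 5 Updates of a single cell

Fix a chain update $\Lambda$. We will use the following consequence of tameness and Fact 11.3:

(†) In $\Lambda(C\times\{0,\dots,n\})$, the pairs $((x,l),e)$ and $((y,m),f)$ are related exactly as $(x,e)$ and $(y,f)$ are in $\Lambda(C)$.

### 5.1 Safe belief

Let $\mathcal L=\mathcal L^s$, and let $c\ge1$ bound the depth of the schemata of $\Lambda$. In this subsection, types are computed in the chain, with colours as letters.

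**Lemma 19.** Let $x,x'$ have the same $c$-type, and put $\xi=(x,e)$, $\xi'=(x',e)$ and $\eta=(y,f)$.

1. If $x,x'<y$, then $\xi\sim'\eta$ iff $\xi'\sim'\eta$, and $\xi\ge'\eta$ iff $\xi'\ge'\eta$.
2. If $x,x'\le y$, then $\xi\sim'\eta$ implies $\xi'\sim'\eta$, and $\xi>'\eta$ implies $\xi'\ge'\eta$.

*Proof.* 1. Mark only $y$. In the relevant schema, replace the outermost $\hat K$-subformulas by their truth values and the remaining markers by $\bot$. Since $\Diamond$ only looks downwards, this preserves truth at states strictly below $y$. The resulting formula has depth at most $c$, so $x$ and $x'$ agree on it.

2. By (†), we may assume that $y\notin\{x,x'\}$. Form $C^+$ by adding a state $y^+$ of the colour of $y$, on a new level immediately above that of $y$. The map $C^+\to C$ that sends $y^+$ to $y$ and fixes everything else is a bounded morphism for $\sim$ and $\ge$. It is therefore an $\mathcal L^s$-map.

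Put $\eta^+=(y^+,f)$. The pairs $\xi,\xi'$ have unique preimages. So if $\xi\sim'\eta$, then $\xi\sim'\eta^+$ by Fact 11.3. Part 1 gives $\xi'\sim'\eta^+$, and hence $\xi'\sim'\eta$ in $\Lambda(C)$.

If moreover $\xi>'\eta$, then $\eta^+\ge'\xi$ fails by Fact 11.4. As the new cell is totally pre-ordered, $\xi\ge'\eta^+$. Part 1 gives $\xi'\ge'\eta^+$, and Fact 11.4 gives $\xi'\ge'\eta$. □

**Lemma 20.** Suppose that $x\le y$ have the same $2c$-type and that $(x,e)$ exists. Then $(x',e)\le'(y,e)$ for some $x'\le x$ with the $c$-type of $x$.

*Proof.* Let $s$ be the $c$-type of $x$. In $C\times\{0,1\}$, mark with $q_e$ the states $(z,1)$ such that $z\le x$ and $z\models s$.

For each formula $\varphi$ of depth $m\le c$, we construct marker-free formulas $\varphi_0,\varphi_1$ of depth at most $m+c$ with the following property. For $z\le y$, $\varphi$ holds at an unmarked copy of $z$ iff $C,z\models\varphi_0$, and at a marked copy iff $C,z\models\varphi_1$. Atoms and Boolean connectives are immediate, and $\hat K\psi$ is replaced by its truth value. For $\Diamond\psi$ we take, in both cases,
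$$\Diamond(\psi_0\vee(s\wedge\psi_1)).$$
The only possible problem is a witness $w\le z$ of $s\wedge\psi_1$ with $w>x$, which has no marked copy. But then $y\models\Diamond(s\wedge\psi_1)$. Hence $x$ satisfies this formula too, and there is a witness $w'\le x<z$, which does have a marked copy.

By tameness, $(\Diamond q)^e$ holds at $(x,0)$. Since $x$ and $y$ have the same $2c$-type, it also holds at $(y,0)$. The claim follows by (†). □

Define the *track* of a pair $(x,e)$ to consist of $e$ and the $2c$-type of $x$. The *label* of a pair is the set of tracks occurring in its new cell. Its *rank* is the number of tracks occurring weakly below it in that cell.

**Lemma 21.**

1. For each $e$, the label and rank of $(x,e)$ are definable at $x$ by chain formulas.
2. Two pairs of $\Lambda(C)$ share a cell iff they have the same label. Within a cell, smaller rank implies strictly greater plausibility.
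3. Let $B$ be the set of pairs of a given rank in a cell. Outside the best level of $B$, we have $(x,e)\le'(y,f)$ iff $x\le y$.
4. If all tied pairs of $\Lambda(C)$ lie over tied states, this equivalence holds on all of $B$.

*Proof.* 1. Substitute the $2c$-types for the markers in the schemata.

2. Let $(x,e)$ and $(y,e)$ have the same track, with $x\le y$. Lemma 20 gives $(x',e)\sim'(y,e)$ for some $x'\le x$ of the same $c$-type as $x$. Lemma 19.2 then gives $(x,e)\sim'(y,e)$. So each track occurs in at most one cell, which proves the first claim. The second holds because rank is monotone in $\le'$.

3. We first show:

(‡) For each $\xi=(x,e)\in B$, there is $x'\le x$ of the same $c$-type such that $\xi'=(x',e)$ is weakly below all of $B$.

Let $\zeta$ be best in $B$. It has the same rank as $\xi$, so the same tracks occur weakly below both. Hence some $(y,e)\le'\zeta$ has the track of $\xi$. Let $x_0$ be a best state with the $2c$-type of $x$. Then $x_0\le x,y$, and Lemma 20 for $x_0$ and $y$ proves (‡).

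Now let $\eta=(y,f)\in B$ be outside the best level, so that $\xi'<'\eta$. If $x<y$, then Lemma 19.1 gives $\xi<'\eta$. If $x\le y$, then Lemma 19.2 gives $\xi\le'\eta$. When $\xi$ is also outside the best level, the same holds with the roles reversed, which proves 3.

4. Suppose that $\xi=(x,e)$ and $\eta=(y,f)$ are in $B$, with $x\le y$ and $\xi>'\eta$. By (‡) and Lemma 19.2, $\xi'\cong'\eta$, so $x'\cong y$. Since $x'\le x\le y$, also $x'\cong x$. Tameness gives $\xi\cong'\xi'\cong'\eta$; contradiction. Thus $x\le y$ implies $\xi\le'\eta$. By the hypothesis on ties, $x<y$ then implies $\xi<'\eta$. □

### 5.2 Conditional belief

Now let $\mathcal L=\mathcal L^c$. The *diagram* of a chain records which colours occur and how their best occurrences compare. For a marked chain, we count marks as part of the colour. By induction on formulas, truth at a state depends only on its colour and the diagram.

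Let $L_1<\dots<L_k$ be the levels that contain a best occurrence of some colour. Let $O_s$ be the set of states strictly between $L_s$ and $L_{s+1}$, or strictly above $L_k$ if $s=k$. We call $L_1,O_1,\dots,L_k,O_k$ the *zones*. A colour is *allowed* in the zone of its best occurrences and in all later zones.

In this subsection, the *track* of $(x,e)$ consists of $e$ and the colour of $x$. The *label* of a pair consists of the diagram and the set of tracks occurring in its new cell. Substituting colours for markers shows that the existence and label of a pair are determined by its track and the diagram. In particular, they are definable by chain formulas.

**Lemma 22.** Two pairs of $\Lambda(C)$ share a cell iff they have the same label. The order of that cell is given by a schedule on its tracks, which depends only on the label. The thresholds of this schedule use only colours, $\top$ and $\bot$.

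*Proof.* We start with three observations. Each is proved in $C\times\{0,1,2\}$, leaving copy $0$ unmarked, and transferred to $C$ by (†).

(a) *Pairs $(x,e),(y,e)$ of the same track share a cell.* Mark $(x,1)$ with $q_e$. By tameness, $(\hat Kq)^e$ holds at $(x,0)$. Hence it holds at $(y,0)$. This also proves the first claim of the lemma.

(b) *For such pairs, $x\le y$ implies $(x,e)\le'(y,e)$.* Mark $(x,1)$ with $q_e$ and $(x,2)$ with $r_e$. By tameness, $(q\preceq r)^e$ holds at $(x,0)$. Marking $(y,2)$ with $r_e$ as well does not change the diagram, so the formula remains true.

(c) *Given the diagram, the comparison of $(x,e)$ and $(y,f)$ depends only on their tracks, the zones of $x$ and $y$, and the comparison of $x$ and $y$.* Indeed, these data determine the diagram obtained by marking $(x,1)$ with $q_e$ and $(y,2)$ with $r_f$.

A schedule with the stated thresholds also compares pairs using only the data in (c). So for each diagram, it suffices to find a schedule on one chain that realizes all these data. We take a chain with one level for each $L_s$ and three levels for each $O_s$, where each level has one state of every allowed colour.

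Fix a new cell over this chain. A *piece* is the set of its pairs with a given track and zone. By (b) and (c), a piece is either *constant* (all its members are tied) or *increasing* (it has three members $\pi_1<'\pi_2<'\pi_3$, listed in the old order). Call two pieces *separated* iff one lies entirely and strictly below the other. Two constant pieces are tied or separated. Let $\pi$ be increasing, and let $\rho$ be another piece.

- Suppose that $\rho$ lies in another zone. By (c), all members of $\rho$ compare in the same way with all members of $\pi$. They cannot be tied with all of them, so the pieces are separated.
- Suppose that $\rho$ is constant and lies in the same zone. By (c), the comparison of $\pi_l$ with $\rho_l$ does not depend on $l$. The pieces are again separated.
- Suppose that $\rho$ is increasing and lies in the same zone. If $\pi_2\le'\rho_1$, then (c) gives $\pi_3\le'\rho_1$, whence $\pi_2<'\rho_1$. Then (c) gives $\pi_3<'\rho_1$, so the pieces are separated. The case $\rho_2\le'\pi_1$ is symmetric. Otherwise, $\pi_l<'\rho_m$ and $\rho_l<'\pi_m$ whenever $l<m$, and we call the pieces *interleaved*.

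Interleaving is transitive. If $\rho$ is interleaved with both $\pi$ and $\sigma$, then $\pi_1<'\rho_2<'\sigma_3$ and $\sigma_1<'\rho_2<'\pi_3$, so $\pi$ and $\sigma$ are not separated. The pieces therefore fall into groups, each consisting of tied constant pieces or of interleaved increasing pieces. Pieces in different groups are separated. No piece lies between two pieces of another group, since these would then be separated. Hence the groups are linearly ordered, and we take them as stages.

A group of constant pieces is a flat stage. A group of interleaved pieces is an ordered stage. By (c), it breaks ties in the same way on each level, and this gives the numbers $t_n$.

Finally, fix a track and a stage $n$. By (b), the zones in which this track has stage at most $n$ form an initial segment of its allowed zones. If this segment is empty or contains all of them, use a trivial threshold. Otherwise it ends at some $L_s$, or at some $O_s$ with $s<k$. In the first case, use the weak threshold of a colour whose best occurrences are in $L_s$. In the second, use the strict threshold of a colour whose best occurrences are in $L_{s+1}$. □

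### 5.3 Assembling the action model

*Proof of Theorems 9 and 10.* Let $U$ be $\mathcal L$-reducible, and apply Theorem 18. For each agent $i$, we attach data to every pair $(x,e)$ of $U(\mathbb M)$.

If the pair belongs to $\Lambda_{ij}([x]_j)$, its source is $j$, and its label is as in Section 5.1 or 5.2. For $\mathcal L^s$ it also has the rank of Section 5.1. These data are definable by chain formulas. Replacing colours by the corresponding $D$-types and indexing the operators by $j$ turns these into $\mathcal L$-formulas.

Otherwise its source is $0$, and its new cell lies over $x$. Its label is then the set of events in that cell, and its rank is the number of new levels below it. These data are definable by the reductions of the formulas $\hat K_if$ and $f\preceq_i g$, for events $f,g$.

Only finitely many formulas are involved. So for some $n$, the event $e$ and the $n$-type of $x$ determine whether $(x,e)$ exists, and all its data for all agents. As actions, take the combinations $(\tau,e)$ of an $n$-type and an event for which the pair exists, with precondition $\tau$ and event $e$. Put two actions in the same $i$-class iff they have the same source and label for $i$. By Theorem 18 and Lemmas 21.2 and 22, the product has the states and cells of $U(\mathbb M)$.

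For $\mathcal L^s$, use the ranks just defined. Theorem 9.1 follows from Lemma 21.2–3, where the chosen subset of a block is its best level in $U(\mathbb M)$. Blocks with source $0$ are already single levels. Theorem 9.2 follows from Theorem 18.3 and Lemma 21.4.

For $\mathcal L^c$, use the schedules of Lemma 22, giving each action the thresholds and numbers of its track. For source $0$, use one flat stage per rank, with trivial thresholds. This proves Theorem 10. □

## 6 Consequences and limits

Two simple conditions remove the unusual sources, and give a characterization of the original update of [2]. Call two states *duplicates* iff they have the same valuation and are tied for every agent.

**Corollary 23.** An update on $\mathcal K$ is the product with a priority model over $\mathcal L^s$ in which every $i$-class has source $i$ iff it is $\mathcal L^s$-reducible and, for all $i$:

1. $(x,e)\cong_i'(y,f)$ implies $x\cong_i y$;
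2. if $x,y$ are duplicates and $(x,e)$ exists, then $(x,e)\sim_i'(y,e)$.

*Proof.* Such products are reducible by Fact 8. They satisfy 1 by definition, and 2 because duplicates satisfy the same formulas.

Conversely, Theorem 9.2 gives a priority model, from which we discard all actions that are never executable. Let $pre(a)$ hold at $x$ in $\mathbb M$, and let $j$ be the source of the $i$-class of $a$. If $j=0$, adding a duplicate of $x$ to $\mathbb M$ refutes 2. If $j\in G\setminus\{i\}$, take two copies of $\mathbb M$ and merge corresponding $j$-cells level by level, leaving the other cells apart. This preserves all formulas. The two copies of $(x,a)$ are now tied for $i$, although the two copies of $x$ are in different $i$-cells. This refutes 1. Hence $j=i$. □

Definitions 3–5 also make sense for S5 models, which have no plausibility orders, and the language $\mathcal L(K)$ of knowledge.

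**Corollary 24.** An update on all S5 models, or on the finite ones, is $\mathcal L(K)$-reducible iff it is the product with an action model over $\mathcal L(K)$ in the sense of Definition 5.

*Proof.* Products are reducible as in Fact 8. Conversely, extend a reducible update to plausibility models by ignoring the old orders and making each new cell a single level. When every cell is a single level, $\alpha\preceq_i\beta$ is equivalent to $\hat K_i\alpha$. So the extension is $\mathcal L^c$-reducible, and Theorem 10 applies. On inputs whose cells are single levels, the same equivalence turns its preconditions into $\mathcal L(K)$-formulas. □

We next consider two one-agent examples concerning Theorem 9.1. First, the exceptional front levels cannot be omitted. Merge all levels up to and including that of the best $p$-states, if there are any, as in severe withdrawal [13]. This update can create ties, so it is not the product with a priority model. Yet it is $\mathcal L^s$-reducible, with $\Diamond q$ reducing to
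$$\Diamond q\vee(\hat Kp\wedge K(p\to\Diamond q)).$$

Second, the condition in Theorem 9.1 is necessary but not sufficient. Conservative upgrade with $p$ satisfies it. Consider a cell $x\cong y<x'$, where $p$ holds only at $x$ and $x'$ and all other letters are false. The states $x$ and $x'$ are $\mathcal L^s$-equivalent. After the upgrade, the order is $x<y<x'$, and $B^+p$ distinguishes them.

Finally, the choice of language matters. Demey [11, Section 4.1] also considers the language $\mathcal L(K,[>])$, in which $\langle>\rangle\varphi$ says that $\varphi$ holds at some strictly more plausible state.

**Theorem 25.** There is a one-agent, one-event update that is $\mathcal L(K,[>])$-reducible but has none of the forms in Theorems 9 and 10, even on finite models and with arbitrary preconditions.

*Proof.* Number the levels of each cell by ordinals. Merge level $\ell$ with level $\ell+1$ iff level $\ell+1$ contains a $p$-state and there is no $p$-state at level $\ell+2$. No two such mergers overlap.

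If the best $q$-states are at level $m$, then $\lambda_k=\langle>\rangle^kq\wedge\neg\langle>\rangle^{k+1}q$ defines level $m+k$, for $k\ge1$. Hence $\langle>\rangle q$ reduces to
$$\langle>\rangle^2q\ \vee\ \Big(\langle>\rangle q\wedge\neg\big(\hat K(\lambda_1\wedge p)\wedge\neg\hat K(\lambda_2\wedge p)\big)\Big).$$
Knowledge is unchanged, so the update is reducible by induction on formulas.

On a linear order of $2n$ states, with $p$ true exactly at the odd levels, it produces $n$ new levels that each meet two old levels. In the forms of Theorems 9 and 10, such a level must be the front level of a block or a flat stage. Their number per cell is bounded independently of the model. □

## 7 Conclusion

For finite-event updates of uniform, locally connected plausibility models, reducibility largely determines the form of the update. Each new cell draws on a single old cell, and depends on the rest of the model only through finitely many formulas. With conditional belief, its order must follow a threshold schedule. With safe belief, it must follow the action-priority rule, except for the front level of each block, and this exception disappears when no ties are created.

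Several questions remain. We have not determined which choices of front levels in Theorem 9.1 give reducible updates. Theorem 25 shows that the strict plausibility modality needs a different normal form. Finally, our proofs use both connectedness and locality, so they do not cover partial plausibility orders or languages with common knowledge.
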